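# The Sharp Sampling Threshold of Robust-PhaseLift for Outliers with Adversarial Support and Random Signs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study phase retrieval in dimension $n$ from $m$ Gaussian intensity measurements, an $s$-fraction of which are outliers. An adversary who sees the measurement vectors chooses the positions and magnitudes of the outliers, and only their signs are random. We show that Robust-PhaseLift then tolerates every $s<1$. For $n\ll m\ll n^3$ it has a sharp transition at $m\sim\kappa n/(1-s)^4$, where $\kappa=4$ for real signals and $\kappa=64/e^2$ for complex signals. An optimal adversary spares only the darkest measurements in the real case, and only those of average brightness in the complex case. We determine $\kappa$ for positive semidefinite matrices of every fixed rank. The convex program matches its rank-constrained counterpart only in real rank one, where it does so because $\pi e>8$. The proof rests on a structure theorem for the quadratic forms that are small on an arbitrary subset of the measurement vectors.

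## 1 Introduction

In phase retrieval one wants to reconstruct $x_0\in\mathbb F^n$, where $\mathbb F=\mathbb R$ or $\mathbb C$, up to a global phase from the intensities
$$b_i=|\langle a_i,x_0\rangle|^2,\qquad i=1,\dots,m.\tag{1}$$
The problem comes from crystallography and optical imaging, where detectors record only magnitudes. PhaseLift [5] treats (1) as a linear system in $X_0=x_0x_0^*$. Write $\mathcal A(X)=(a_i^*Xa_i)_{i\le m}$. For noisy data, Candès and Li [4] studied the program
$$\text{minimize}\quad\|\mathcal A(X)-b\|_1\qquad\text{subject to}\quad X\succeq0,\tag{2}$$
now called Robust-PhaseLift, and proved that it is stable with $O(n)$ Gaussian measurements.

We consider data that contain outliers $z$ as well as noise $\omega$:
$$b=\mathcal A(X_0)+\omega+z,\qquad\|z\|_0\le sm.\tag{3}$$
The $a_i$ are independent standard Gaussian vectors with $\mathbb Ea_ia_i^*=I$, and $X_0\succeq0$ has rank at most $r$. Phase retrieval is the case $r=1$.

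Hand [11] showed that (2) corrects a small constant fraction of outliers. Li, Sun and Chi [14] treated higher rank, for outliers with random support and Rademacher signs. Huang, Li and Xu [12] introduced the robust outlier bound condition (ROBC) and obtained the explicit fraction $s^*\approx0.1185$ for real signals. They proved recovery for $s<s^*$ when the support is fixed and the signs are Rademacher. For $s>s^*$ they constructed outliers that defeat (2), with both support and signs adapted to the $a_i$. In [13] they showed that $s^*$ is the adversarial threshold of the rank-one version of (2). Recently, Sun and Xu [16] proved recovery for every $s<1/2$ when $z$ is fixed in advance. In linear models it is known that a fraction close to one can be corrected when the outliers are independent of the design [10, 19].

The two halves of [12] leave a case between them. The ROBC holds uniformly over supports, while the dual certificate uses random signs. What happens if the adversary keeps control of the support and loses only the signs? For instance, an attacker may decide which detectors to break, while each broken detector fails dark or saturated with equal probability. The results just quoted that go beyond $s^*$ do not cover this model, since the uncorrupted vectors are no longer Gaussian.

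We show that the barrier at $s^*$ disappears, and we compute what the adversary's choice costs. A fixed support can be handled with $O(n/(1-s)^2)$ measurements (Remark 2). An adversarial support requires $(\kappa+o(1))\,n/(1-s)^4$, with an explicit $\kappa$.

The main difficulty is that the uncorrupted vectors form an arbitrary $\epsilon$-fraction of the sample, where $\epsilon=1-s$. A lower bound valid for all subsets and all directions, in the spirit of the ROBC or the strong restricted isometry property [18], gives only $m\gtrsim n\epsilon^{-6}$ in the real case. We prove that a single subset cannot be bad in many unrelated directions, so that the random signs miss most of its weak directions. Two kinds of direction survive. One involves the product of two Gaussian variables, as in [12]. The other has high rank and is created by the convex relaxation. Similar high-rank matrices appear in the computation of stability constants in [16]. Our covering argument uses Maurey's empirical method [15], and our greedy choice of subspaces is in the spirit of Chang's lemma [7].

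We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$, $\|\cdot\|_*$ for the Frobenius and nuclear norms. For Hermitian matrices, $\langle X,Y\rangle=\operatorname{Tr}(XY)$ and $Q_X(a)=a^*Xa$. The orthogonal projection onto a subspace $E$ is $P_E$, and $\mathcal A_S$ is the restriction of $\mathcal A$ to the indices in $S$. We put $\beta=1$ for $\mathbb F=\mathbb R$ and $\beta=2$ for $\mathbb F=\mathbb C$.

Section 2 states the results. Section 3 introduces a signed version of the ROBC and proves the structure theorem. Section 4 estimates the contribution of the signs, and Section 5 proves the recovery guarantees. Section 6 gives the matching counterexamples. Standard tools and the covering argument are in Appendix A.

## 2 Main Results

Let $\sigma_1,\dots,\sigma_m$ be independent Rademacher signs, independent of the $a_i$.

**Definition 1.** An *$s$-support rule* is a set $S\subset[m]$ with $|S|\le sm$ that is a measurable function of $a_1,\dots,a_m$. A vector $z$ is *admissible* if it vanishes outside $S$ and $\sigma_iz_i\ge0$ for all $i\in S$.

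The magnitudes of an admissible vector may depend on everything, including the signs. Put $\alpha=\beta r/2$ and
$$\mu=\frac{\alpha^\alpha e^{-\alpha}}{\Gamma(\alpha)},\qquad\kappa_0=\begin{cases}4,&\mathbb F=\mathbb R,\\0,&\mathbb F=\mathbb C,\end{cases}\qquad\kappa=\max\{\kappa_0,\,64\mu^2\}.\tag{4}$$
For real phase retrieval, $64\mu^2=32/(\pi e)\approx3.747$, so $\kappa=4$. For complex phase retrieval, $\kappa=64/e^2\approx8.661$. Since $\mu$ increases with $\alpha$, we have $\kappa=64\mu^2>4$ in every case except real rank one.

**Theorem 1.** Fix $r\ge1$ and $\gamma\in(0,1)$. There are $s_0<1$ and $C,c>0$, depending only on $r$ and $\gamma$, with the following property. Let $s\in[s_0,1)$, let $S$ be any $s$-support rule, and suppose that
$$m\ge\frac{(\kappa+\gamma)\,n}{(1-s)^4}.$$
Then, with probability at least $1-Ce^{-cm(1-s)^6}$, simultaneously for all $X_0\succeq0$ of rank at most $r$, all admissible $z$ and all $\omega$, every solution $\widehat X$ of (2) satisfies
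$$\|\widehat X-X_0\|_*\le\frac{C}{(1-s)^{1+2/\beta}}\cdot\frac{\|\omega\|_1}{m}.\tag{5}$$
In particular, $\widehat X=X_0$ when $\omega=0$.

To measure the cost of the convex relaxation, we also consider (2) with the additional constraint $\operatorname{rank}X\le r$. We call this the *rank-constrained program*. For $r=1$ it is the intensity-based model of [13].

**Theorem 2.** Theorem 1 holds for the rank-constrained program with $\kappa_0$ in place of $\kappa$.

**Remark 1.** For $s<s_0$, an $s$-support rule is also an $s_0$-support rule. Hence $m\ge Cn/(1-s)^4$ suffices for every $s<1$. This extends the matrix recovery guarantees of [12] from $s<0.1185$ and a fixed support to all $s<1$ and an adversarial support.

**Remark 2.** If $S$ is fixed and $|S^c|\ge Cn$, then [16, Lemmas 3.1 and 3.3] give $\|\mathcal A_{S^c}(H)\|_1\ge c|S^c|\,\|H\|_*$ for all $H$ with at most $r$ negative eigenvalues. Also $\|\sum_{i\in S}\sigma_ia_ia_i^*\|\lesssim\sqrt{mn}$. The argument of Section 5.2 then gives recovery from $O(n/(1-s)^2)$ measurements.

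The next theorem shows that the constant in Theorem 1 cannot be improved. Consider a sequence of triples $(m,n,s)$ and of matrices $X_0\succeq0$ of rank exactly $r$, and let $\omega=0$. We say that a program *fails* if there are $s$-support rules such that, with probability tending to one, $X_0$ is not a minimizer for any admissible $z$ with support equal to $S$.

**Theorem 3.** Fix $r\ge1$ and $\gamma\in(0,1)$.

(a) Suppose that $m/n\to\infty$ and $m/n^3\to0$. If $m\le(\kappa-\gamma)n/(1-s)^4$, then (2) fails. If $\mathbb F=\mathbb R$ and $m\le(4-\gamma)n/(1-s)^4$, then the rank-constrained program fails too.

(b) If $\mathbb F=\mathbb R$, $m\to\infty$ and $m(1-s)^6\to0$, then both programs fail.

If $s=1-\Lambda(n/m)^{1/4}$, then $m(1-s)^6=\Lambda^6\sqrt{n^3/m}$. Theorems 1 and 3 therefore give the critical fraction.

**Corollary 1.** Let $n\ll m\ll n^3$ and $s=1-\Lambda(n/m)^{1/4}$, with $\Lambda>0$ fixed. If $\Lambda>\kappa^{1/4}$, then for every support rule (2) is exact with probability tending to one. If $\Lambda<\kappa^{1/4}$, it fails. For phase retrieval the critical value of $\Lambda$ is $\sqrt2$ over $\mathbb R$ and $\sqrt{8/e}$ over $\mathbb C$.

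**Remark 3.** Over $\mathbb R$, Theorems 1 and 3(b) show that the critical order of $1-s$ becomes $m^{-1/6}$ when $m\gtrsim n^3$. So the restriction $m\ll n^3$ is necessary. Over $\mathbb C$ we do not determine the threshold for $m\gtrsim n^3$, nor that of the rank-constrained program. The proof gives no useful numerical value of $s_0$.

## 3 Signed Outlier Bound Condition

Let $\mathcal K_r$ be the cone of Hermitian matrices with at most $r$ negative eigenvalues. It contains $X-X_0$ for every $X\succeq0$. Define the *sign matrix*
$$W=\frac1m\sum_{i\in S}\sigma_ia_ia_i^*.$$

**Definition 2.** The *signed outlier bound condition* holds on a cone $\mathcal K$ with constant $D>0$ if
$$\frac1m\|\mathcal A_{S^c}(H)\|_1-\langle W,H\rangle\ge D\|H\|_*\qquad\text{for all }H\in\mathcal K.\tag{6}$$

The ROBC of [12] subtracts $\frac1m\|\mathcal A_S(H)\|_1$, which is the largest value of $\langle W,H\rangle$ over all signs.

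Until the end of Section 5.1, and in Appendix A.2, we fix $K\ge1$ and assume that $\epsilon$ is sufficiently small and that
$$\epsilon m\in\mathbb N,\qquad|S^c|\ge\epsilon m,\qquad n\ge\epsilon^{-2},\qquad K^{-1}n\le m\epsilon^4\le Kn.\tag{7}$$
Constants $C,c$ depend only on $r$ and $K$ unless indicated otherwise. The symbol $o(1)$ denotes a deterministic quantity that tends to zero with $\epsilon$, uniformly in $m$, $n$ and $S$. Put
$$\delta=\sqrt{n/m}\asymp\epsilon^2,\qquad L=\ln(1/\epsilon),\qquad\theta=\epsilon^{1/20}.$$

Let $G$ consist of the first $\epsilon m$ elements of $S^c$. Let $\nu$ be the standard Gaussian measure on $\mathbb F^n$. Let $\nu_m$ and $\nu_G$ be the empirical probability measures of $(a_i)_{i\le m}$ and $(a_i)_{i\in G}$, and write $\mathbb E_G$ for integration against $\nu_G$. By homogeneity, (6) reduces to bounding $\|H\|_*$ and $\langle W,H\rangle$ on
$$\mathcal B=\{H\in\mathcal K_r:\ \mathbb E_G|Q_H|\le\epsilon\}=\Big\{H\in\mathcal K_r:\ \tfrac1m\|\mathcal A_G(H)\|_1\le\epsilon^2\Big\}.$$
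This set does not depend on the signs. The rest of this section describes it.

### 3.1 Small Values of Gaussian Quadratic Forms

For $H\in\mathcal K_r$ and $J\ge1$, split the spectral decomposition as $H=H^{[J]}+R_J(H)$. The first part contains the negative eigenvalues and the $J$ largest positive ones. Thus $\operatorname{rank}H^{[J]}\le r+J$ and $R_J(H)\succeq0$. Put $\rho_J(H)=\operatorname{Tr}R_J(H)$.

**Lemma 1.** Let $0\ne H\in\mathcal K_r$ and $t>0$.

(a) $\nu(|Q_H|\le t)\le C(t/\|H\|)^{\beta/2}$.

(b) If $J\ge5$ and $\rho=\rho_J(H)>0$, then
$$\nu(|Q_H|\le t)\le\frac{2\mu J}{J-2}\cdot\frac t\rho+C\frac{t^2}{\rho^2}.$$

(c) For every unit vector $v$ and every $u>0$, $\ \nu(|Q_H|\le t,\ |\operatorname{Re}a^*Hv|\ge u)\le2t/u$.

*Proof.* (a) Condition on all eigen-coordinates of $a$ except one, $g$, whose eigenvalue has modulus $\|H\|$. Then $|g|^2$ must lie in an interval of length $2t/\|H\|$. The density of $|g|^2$ is decreasing, so the probability is at most $\mathbb P(|g|^2\le2t/\|H\|)$.

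(b) Write $Q_H=Y-N$, where $Y$ and $N$ are the independent contributions of the positive and negative eigenvalues. By polar coordinates in $\mathbb F^r$, $N$ has the law of $\Theta\xi$. Here $\xi$ is Gamma distributed with shape $\alpha$, and $\Theta\ge0$ is independent of $\xi$. The density $e^{\alpha x-e^x}/\Gamma(\alpha)$ of $\ln\xi$ has maximum $\mu$.

Condition on $Y$ and $\Theta$, and put $u=t/Y$. If $u\le1/2$, the conditional probability of $|Y-N|\le t$ is at most
$$\mu\ln\frac{1+u}{1-u}\le2\mu u+Cu^2.$$
The last bound also holds for $u>1/2$ if $C\ge4$. It remains to estimate $\mathbb EY^{-1}$ and $\mathbb EY^{-2}$.

Sort the positive eigenvalues in decreasing order and divide them into $J$ classes by their index modulo $J$. Each class has sum at least $\rho/J$. Hence $Y$ is at least $\rho/J$ times a convex combination of variables distributed as $T=|g_1|^2+\dots+|g_J|^2$, where the $g_j$ are independent standard Gaussians in $\mathbb F$. Jensen's inequality gives $\mathbb EY^{-p}\le(J/\rho)^p\,\mathbb ET^{-p}$. Finally, in both fields,
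$$\mathbb ET^{-1}\le\frac1{J-2},\qquad\mathbb ET^{-2}\le\frac1{(J-2)(J-4)}.$$

(c) On each real line with direction $v$, the function $Q_H$ is a polynomial of degree at most two with derivative $2\operatorname{Re}a^*Hv$. The set where this derivative has modulus at least $2u$ consists of at most two intervals. In each of them, the set $\{|Q_H|\le t\}$ has length at most $t/u$. The Gaussian density on the line is at most $1$. ∎

### 3.2 From the Gaussian Measure to the Uncorrupted Vectors

Let $\mathcal F$ consist of the functions

- $Q_H/\epsilon$, where $H\in\mathcal K_r$, $\|H\|\le\epsilon^{-2}$ and $\rho_5(H)\le L$;
- $a\mapsto|a^*h|/\epsilon$, where $\|h\|\le\epsilon^{-2}$.

**Lemma 2.** Let $d\le\epsilon^{-1/20}$, and let $F:\mathbb R^d\to\mathbb R$ be a fixed function that is 1-Lipschitz for the supremum norm. With probability at least $1-Ce^{-cn\epsilon}$,
$$\Big\|\frac1m\sum_{i\le m}a_ia_i^*\Big\|\le1+o(1),\qquad\max_i\|a_i\|^2\le(1+o(1))n,\tag{8}$$
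$$\Big\|\sum_{i\in I}a_ia_i^*\Big\|\le C|I|\ln\frac{em}{|I|}\qquad\text{for all }I\subset[m]\text{ with }|I|\ge n,\tag{9}$$
and, for all $f\in\mathcal F^d$ and $|u|\le1/\epsilon$,
$$\nu_G\big(F(f)\le u\big)\le\frac{1+\theta}{\epsilon}\,\nu\big(F(f)\le u+\theta\big)+\theta.\tag{10}$$

The proof is in Appendix A.2. We apply the lemma to two functions. The first is $F_1(y)=\max_{j\le6}|y_j|$. For the second, let $g$ be standard Gaussian in $\mathbb F$, and put $k=\lceil L^6\rceil$ and
$$\phi(y)=\min\{|y|,2L\},\qquad\psi(t)=\mathbb E\min\{2|t|\,|\operatorname{Re}g|,\,L\},$$
$$F_2(y,t)=\frac1{3k}\sum_{j\le k}\big(\phi(y_j)-\psi(t_j)\big).$$
The function $\psi$ is 2-Lipschitz and nondecreasing on $[0,\infty)$. As $\epsilon\to0$, it converges locally uniformly to $c_\beta|t|$, where $c_1=2\sqrt{2/\pi}$ and $c_2=2/\sqrt\pi$.

Let $\Omega$ be the event on which Lemma 2 holds for $F_1$ and $F_2$. In the rest of this section we fix $(a_i)\in\Omega$. For up to six functions $f_j\in\mathcal F$ and $0\le u\le12$, inequality (10) shows that
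$$\nu_G\big(\max_j|f_j|\le u\big)\ge\tfrac12\quad\Longrightarrow\quad\nu\big(\max_j|f_j|\le u+1\big)\ge\tfrac\epsilon4.\tag{11}$$

**Lemma 3.** For all $H\in\mathcal B$ and $J\ge5$,
$$\|H\|_*\le C\epsilon^{1-2/\beta},\qquad\rho_J(H)\le\frac{4\mu J}{J-2}+o(1).$$
In particular, $Q_H/\epsilon\in\mathcal F$.

*Proof.* Suppose first that $\|H\|\le\epsilon^{-2}$ and $\rho_5(H)\le L$. Markov's inequality and (11) give $\nu(|Q_H|\le3\epsilon)\ge\epsilon/4$. By Lemma 1(a), $\|H\|\le C\epsilon^{1-2/\beta}$.

Put $\mu'=\mu J/(J-2)$ and $\rho=\rho_J(H)\le L$. We may assume $\rho\ge\mu$. For $0\le u\le\rho/(2\mu')$, Lemma 1(b) and (10) give $\nu_G(|Q_H|\le u\epsilon)\le2\mu'u/\rho+C\theta$. Therefore
$$1\ge\frac{\mathbb E_G|Q_H|}{\epsilon}\ge\int_0^{\rho/(2\mu')}\Big(1-\frac{2\mu'u}{\rho}-C\theta\Big)du=\frac{\rho}{4\mu'}(1-2C\theta).$$
This bounds $\rho_J(H)$. The other bound follows from $\|H\|_*\le(r+5)\|H\|+\rho_5(H)$.

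If some $H\in\mathcal B$ violated the initial assumption, a smaller multiple $H'\in\mathcal B$ would have $\max\{\epsilon^2\|H'\|,\rho_5(H')/L\}=1$. This contradicts the bounds just proved. ∎

### 3.3 Structure of $\mathcal B$

We first show that the very large eigenvalues of all matrices in $\mathcal B$ are carried by one small subspace.

**Lemma 4.** There is a subspace $U$ with $\dim U\le5$ such that $\|P_{U^\perp}H\|\le\epsilon^{-1/5}$ for all $H\in\mathcal B$.

*Proof.* Otherwise we can choose $H_1,\dots,H_6\in\mathcal B$ and unit vectors $v_j$ so that each $H_jv_j$ is at distance more than $\epsilon^{-1/5}$ from the span of its predecessors. Under $\nu$, each $\operatorname{Re}a^*H_jv_j$ then has conditional variance at least $\epsilon^{-2/5}/2$ given the earlier ones. Lemma 1(c) with $u=L$ gives
$$\nu\big(\max_j|Q_{H_j}|\le13\epsilon\big)\le\frac{156\,\epsilon}{L}+(CL\epsilon^{1/5})^6=o(\epsilon).$$
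But $\nu_G(\max_j|Q_{H_j}|\le12\epsilon)\ge1/2$ by Markov's inequality. This contradicts (11). ∎

Next we show that, outside a larger subspace, each direction behaves under $\nu_G$ like an independent Gaussian coordinate, in the one respect that we need. For a unit vector $w$, put
$$h(H,w)=Hw-(w^*Hw)w.$$

**Lemma 5.** There is a subspace $V\supset U$ with $\dim V\le\epsilon^{-3/2}$ such that, for all $H\in\mathcal B$ and all unit vectors $w\perp V$,
$$\mathbb E_G\,\psi\big(|a^*h(H,w)|/\epsilon\big)\le1+6/L.\tag{12}$$

*Proof.* **Step 1: Selection.** Start with $V_0=U$. If (12) fails for $V_{j-1}$, choose a violating pair $(H_j,w_j)$ and put $h_j=h(H_j,w_j)$. Let $V_j$ be spanned by $V_{j-1}$, $w_j$, $h_j$ and the eigenvectors of $H_j$ whose eigenvalues exceed $\epsilon^{7/5}$ in modulus. By Lemma 3, each step adds at most $C\epsilon^{-7/5}$ dimensions. It therefore suffices to show that $k$ violating pairs cannot be selected. Suppose that they can.

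**Step 2: A submartingale.** The vectors $w_1,\dots,w_k$ are orthonormal. Let $P_j$ be the projection onto the span of $w_{j+1},\dots,w_k$. For $a\sim\nu$, put $a^{(j)}=a-P_ja$ and $g_j=w_j^*a$. Then $a^{(j)}=a^{(j-1)}+g_jw_j$, and $g_j$ is independent of $a^{(j-1)}$. Since $h_j$ is orthogonal to $w_j,\dots,w_k$, the number $a^*h_j$ is a function of $a^{(j-1)}$, and
$$Q_{H_j}(a^{(j)})=Q_{H_j}(a^{(j-1)})+|g_j|^2w_j^*H_jw_j+2\operatorname{Re}(g_j\,a^*h_j).$$
The symmetry $g_j\mapsto-g_j$ changes only the sign of the last term. Moreover, $\phi(x+y)+\phi(x-y)\ge2\min\{|y|,L\}$. Hence
$$D_j=\phi\big(Q_{H_j}(a^{(j)})/\epsilon\big)-\psi\big(|a^*h_j|/\epsilon\big)$$
satisfies $\mathbb E[D_j\mid a^{(j-1)}]\ge0$. Also $D_j$ is a function of $a^{(j)}$ with values in $[-L,2L]$. The Azuma–Hoeffding inequality gives
$$\nu\Big(\frac1k\sum_jD_j\le-\frac1L\Big)\le e^{-ck/L^4}\le\epsilon^2.$$

**Step 3: Transfer to $G$.** By construction, $\|H_jP_j\|\le\epsilon^{7/5}$. So the matrix $H_j-(I-P_j)H_j(I-P_j)$ has nuclear norm at most $2k\epsilon^{7/5}$. By (A1) of the appendix, outside a set of $\nu$-measure $\epsilon^2$ we have
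$$|Q_{H_j}(a)-Q_{H_j}(a^{(j)})|\le\epsilon^{6/5}\qquad\text{for all }j.$$
Let $f\in\mathcal F^{2k}$ list the functions $Q_{H_j}/\epsilon$ and $|a^*h_j|/\epsilon$. We have shown that $\nu(F_2(f)\le-1/L+\theta)\le2\epsilon^2$. By (10), $\nu_G(F_2(f)\le-1/L)\le2\theta$. Since $F_2\ge-L$, it follows that $\mathbb E_GF_2(f)\ge-2/L$. Thus
$$\frac1k\sum_j\mathbb E_G\,\psi(|a^*h_j|/\epsilon)\le\frac1k\sum_j\frac{\mathbb E_G|Q_{H_j}|}{\epsilon}+\frac6L\le1+\frac6L,$$
although every pair violates (12). ∎

We can now state the structure theorem.

**Proposition 1.** Fix $\eta\in(0,1)$. If $\epsilon$ is small enough in terms of $\eta$, one of the following holds.

(I) Every $H\in\mathcal B$ satisfies $\|P_{V^\perp}H\|\le4\eta$.

(II) $\mathbb F=\mathbb R$, and there is a unit vector $x$ such that, with $P=I-xx^*$ and $V'=V+\mathbb Rx$, every $H\in\mathcal B$ satisfies
$$\|PHP\|_*\le C_\eta\epsilon,\qquad\|PHx\|\le C_\eta,\qquad\|P_{V'^\perp}Hx\|\le1+o(1).$$

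*Proof.* Let $\mathcal H$ be the set of vectors $h(H,w)$ with $H\in\mathcal B$, $w\perp V$ and $\|w\|=1$.

**Step 1: The size of $\mathcal H$.** Let $h\in\mathcal H$. Since $\psi(4)\to4c_\beta>4$, inequality (12) gives
$$\nu_G(|a^*h|\le4\epsilon)\ge3/4.\tag{13}$$
By (11), $\nu(|a^*h|\le5\epsilon)\ge\epsilon/4$. Hence $\|h\|^2\le100\epsilon$ in the complex case, and $\|h\|\le16$ in the real case.

In the real case we can do better. Suppose that $\|h\|\ge1$, and put $\ell=\sqrt{\pi/2}\,\|h\|$. By (10), $\nu_G(|a^*h|\le u\epsilon)\le u/\ell+o(1)$ for $0\le u\le\ell$. Therefore
$$1+\frac6L\ge c_1\,\mathbb E_G\min\{|a^*h|/\epsilon,\ell\}-o(1)\ge\frac{c_1\ell}{2}-o(1)=\|h\|-o(1).$$
So $\|h\|\le1+o(1)$ for all $h\in\mathcal H$.

**Step 2: All $h\in\mathcal H$ have norm at most $\eta$.** Let $H\in\mathcal B$, and let $e,e'$ be orthonormal eigenvectors of its compression to $V^\perp$, with eigenvalues $\lambda,\lambda'$. For $w=(e+e')/\sqrt2$ and $w'=(e-e')/\sqrt2$ we have $w'^*h(H,w)=(\lambda-\lambda')/2$. Hence the values $w^*Hw$, over unit vectors $w\perp V$, lie in an interval of length $2\eta$.

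The space $V^\perp\cap\ker H^{[5]}$ has dimension at least $n/2$, and $\rho_5(H)\le C$. So this space contains a unit vector with $0\le w^*Hw\le C/n$. It follows that $\|Hw\|\le\eta+2\eta+o(1)$ for all unit vectors $w\perp V$. This is (I).

**Step 3: Some $h\in\mathcal H$ has norm greater than $\eta$.** By Step 1, $\mathbb F=\mathbb R$. Put $x=h/\|h\|$, and let $H\in\mathcal B$ be arbitrary. From (13), Markov's inequality and (11),
$$\nu\big(|a^*x|\le5\epsilon/\eta,\ |Q_H|\le5\epsilon\big)\ge\epsilon/4.$$
We also have $\nu(|a^*x|\le u)\le u$ for all $u>0$. By Fubini's theorem there is $t$ with $\epsilon/10\le|t|\le5\epsilon/\eta$ such that $p(y)=Q_H(tx+y)$ satisfies $\mathbb P(|p(y)|\le5\epsilon)\ge\eta/40$, where $y$ is standard Gaussian in $x^\perp$.

Put $M=PHP$. The Carbery–Wright inequality (A3) yields
$$\mathbb Ep^2=\big(t^2x^*Hx+\operatorname{Tr}M\big)^2+4t^2\|PHx\|^2+2\|M\|_F^2\le C_\eta\epsilon^2.$$
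By Lemma 3, $|t^2x^*Hx|\le C_\eta\epsilon$. Thus $\|PHx\|\le C_\eta$ and $|\operatorname{Tr}M|+\|M\|_F\le C_\eta\epsilon$. Since $M\in\mathcal K_r$, we get $\|M\|_*\le\operatorname{Tr}M+2\sqrt r\|M\|_F\le C_\eta\epsilon$.

Finally, for a unit vector $w\perp V'$, Step 1 gives $|x^*Hw|=|x^*h(H,w)|\le1+o(1)$. This is (II). ∎

## 4 The Sign Matrix

The objects $U$, $V$ and $x$ depend on the $a_i$ but not on the signs. Parts (b) and (c) of the next lemma therefore apply to them.

**Lemma 6.** Fix $\eta\in(0,1)$, and let $\epsilon$ be small enough in terms of $\eta$.

(a) $\|W\|\le(2+\eta)\delta$ with probability at least $1-e^{-c_\eta n}$.

Now fix $(a_i)\in\Omega$, so that only the signs are random.

(b) For each subspace $E$ and each $t\ge0$, with probability at least $1-2e^{-t^2}$,
$$\|P_EWP_E\|\le C\Big(\delta^2L+\frac{\sqrt{\dim E}+t}{\sqrt m}\Big).$$

(c) For each unit vector $x$, $\ \|Wx\|\le(1+\eta)\delta$ with probability at least $1-e^{-c_\eta n/L}$.

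### 4.1 The Operator Norm

*Proof of (a).* Let $p$ be even. Conditionally on the $a_i$ and on the signs in $S$, the mean of $\widetilde W=\frac1m\sum_{i\le m}\sigma_ia_ia_i^*$ is $W$. So $\mathbb E\|W\|^p\le\mathbb E\|\widetilde W\|^p$. With $Z_i=a_ia_i^*-I$,
$$\widetilde W=\frac1m\sum_i\sigma_iZ_i+\Big(\frac1m\sum_i\sigma_i\Big)I.$$

By Wick's formula, $\mathbb E\operatorname{Tr}(Z_{i_1}\cdots Z_{i_p})$ is a sum of products of covariances. The centering removes exactly the pairings that join two factors from the same position in the product. Each covariance is $0$ or $1$, and each complex covariance is at most its real counterpart. Writing $Z_i^{\mathbb R}$ for the real version of $Z_i$, we obtain
$$\mathbb E\Big\|\sum_i\sigma_iZ_i\Big\|^p\le\mathbb E\operatorname{Tr}\Big(\sum_i\sigma_iZ_i\Big)^p\le\mathbb E\operatorname{Tr}\Big(\sum_iZ_i^{\mathbb R}\Big)^p\le n\,\mathbb E\Big\|\sum_iZ_i^{\mathbb R}\Big\|^p.$$
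By (A2) and Khintchine's inequality,
$$(\mathbb E\|W\|^p)^{1/p}\le n^{1/p}(2\tau+\tau^2)+\sqrt{p/m},\qquad\tau=\frac{\sqrt n+C\sqrt p}{\sqrt m}.$$
Take $p=2\lfloor c\eta^2n\rfloor$ with $c$ small. The right side is then at most $(2+\eta/2)\delta$, and Markov's inequality gives (a). ∎

### 4.2 Directions Chosen before the Signs

*Proof of (b).* For a unit vector $v$, let $y_1\ge\dots\ge y_m$ be the numbers $|a_i^*v|^2$ in decreasing order. By (9),
$$\sum_{j\le n}y_j\le CnL,\qquad y_j\le C\ln\frac{em}{j}\quad(j\ge n),\qquad\sum_{j>n}y_j^2\le Cm.$$
Bound the $n$ largest terms by their absolute values, and apply Hoeffding's inequality to the others. This gives
$$\mathbb P\big(|v^*Wv|>C\delta^2L+Cu/\sqrt m\big)\le2e^{-u^2}.$$
Now take a union bound over a $1/4$-net of the unit sphere of $E$ with at most $81^{\dim E}$ points. ∎

*Proof of (c).* Let $I$ index the $n$ largest values of $|a_i^*x|$. By (9), the indices in $S\cap I$ contribute at most $C\delta^2L=o(\delta)$ to $\|Wx\|$, and $|a_i^*x|^2\le CL$ outside $I$. Consider the convex function
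$$f(\sigma)=\Big\|\frac1m\sum_{i\in S\setminus I}\sigma_i(a_i^*x)a_i\Big\|.$$
By (8), it is $C\sqrt{L/m}$-Lipschitz and
$$\mathbb Ef^2\le\frac1{m^2}\sum_i|a_i^*x|^2\|a_i\|^2\le(1+o(1))\delta^2.$$
Apply (A4) with deviation $\eta\delta/2$. ∎

## 5 Proof of Main Results

### 5.1 Core Lemma

**Lemma 7.** Fix $\zeta>0$, and assume (7) with $\epsilon$ small enough in terms of $\zeta$. With probability at least $1-C_\zeta e^{-c_\zeta n\epsilon^2}$, the event $\Omega$ occurs and
$$\langle W,H\rangle\le(\sqrt\kappa+\zeta)\,\delta\qquad\text{for all }H\in\mathcal B.$$
For those $H\in\mathcal B$ with at most $r$ positive eigenvalues, $\kappa$ can be replaced by $\kappa_0$.

*Proof.* Choose $J\ge\max\{5,r\}$ with $8\mu J/(J-2)\le8\mu+\zeta/2$. Then choose $\eta$ small in terms of $J$ and $\zeta$. We may assume $n\ge(\eta\epsilon)^{-2}$, since otherwise the statement is void for large $C_\zeta$.

Condition on $(a_i)\in\Omega$, and take $U$, $V$ and, in case (II), $x$ from Section 3.3. In case (I), put $V'=V$. Apply Lemma 6(b) with $t=\eta\epsilon\sqrt n$. Note that $\delta^2L=o(\epsilon\delta)$ and $\dim V'\le2\epsilon^{1/2}n$. Together with parts (a) and (c), this shows that with the required overall probability
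$$\|W\|\le(2+\eta)\delta,\qquad\|P_UWP_U\|\le C\eta\epsilon\delta,\qquad\|P_{V'}WP_{V'}\|\le C\epsilon^{1/4}\delta,$$
and, in case (II), also
$$|x^*Wx|\le C\eta\epsilon\delta,\qquad\|Wx\|\le(1+\eta)\delta.$$
Here $C$ does not depend on $\eta$ or $J$. Let $H\in\mathcal B$. By Lemma 3, $\|H\|_*\le C/\epsilon$.

**Case (I).** Write $H_0=H^{[J]}$. It is the product of $H$ and a spectral projection of rank at most $r+J$. So every subspace $E$ satisfies
$$\|H_0-P_EH_0P_E\|_*\le2(r+J)\|P_{E^\perp}H\|.$$
Using $U\subset V$, Lemma 4 and Proposition 1, we get
$$\begin{aligned}\langle W,H_0\rangle&=\langle P_UWP_U,H_0\rangle+\langle P_VWP_V,\,H_0-P_UH_0P_U\rangle+\langle W,\,H_0-P_VH_0P_V\rangle\\&\le C\eta\delta+C(r+J)\epsilon^{1/4-1/5}\delta+24(r+J)\eta\delta.\end{aligned}$$
This is at most $\zeta\delta/4$ when $\eta$ and $\epsilon$ are small. By Lemma 3, the remaining part satisfies
$$\langle W,R_J(H)\rangle\le\|W\|\,\rho_J(H)\le(2+\eta)\Big(\frac{4\mu J}{J-2}+o(1)\Big)\delta\le\Big(8\mu+\frac{3\zeta}4\Big)\delta.$$
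Hence $\langle W,H\rangle\le(8\mu+\zeta)\delta$. If $H$ has at most $r$ positive eigenvalues, then $R_J(H)=0$ and $\langle W,H\rangle\le\zeta\delta$.

**Case (II).** Put $u=PHx$, so that $H=(x^*Hx)xx^*+xu^*+ux^*+PHP$. Since $x\in V'$, we have $P_{V'^\perp}u=P_{V'^\perp}Hx$, and
$$u^*Wx\le\|u\|\,\|P_{V'}WP_{V'}\|+\|P_{V'^\perp}Hx\|\,\|Wx\|\le(1+\eta+o(1))\delta.$$
Therefore
$$\langle W,H\rangle\le C\eta\delta+2(1+\eta+o(1))\delta+3C_\eta\epsilon\delta\le(2+\zeta)\delta.$$
This case occurs only over $\mathbb R$, where $\sqrt{\kappa_0}=2$. Since $\sqrt\kappa=\max\{8\mu,\sqrt{\kappa_0}\}$, the lemma follows. ∎

### 5.2 Proof of Theorem 1 and Theorem 2

Let $\kappa'=\kappa$ and $\mathcal K=\mathcal K_r$ for Theorem 1. Let $\kappa'=\kappa_0$ and $\mathcal K=\mathcal K_r\cap(-\mathcal K_r)$ for Theorem 2. In both cases $\widehat X-X_0\in\mathcal K$.

**Step 1: Reduction to (7).** Put $\epsilon=\lceil(1-s)m\rceil/m$. Then $|S^c|\ge\epsilon m$ and $1-s\le\epsilon\le2(1-s)$. Put
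$$n'=\Big\lfloor\frac{m\epsilon^4}{\kappa'+\gamma}\Big\rfloor\ge n.$$
Append $n'-n$ independent Gaussian coordinates to each $a_i$. Condition (6) in dimension $n'$ implies (6) in dimension $n$, by padding $H$ with zeros. So we may assume $n=n'$. If $n<\epsilon^{-2}$, then $m\epsilon^6$ is bounded and the theorem is void for large $C$. Otherwise (7) holds with $K$ depending on $r$ and $\gamma$, and $n\epsilon^2\asymp m(1-s)^6$.

**Step 2: The signed outlier bound condition.** Apply Lemma 7 with $\zeta=(\sqrt{\kappa'+\gamma}-\sqrt{\kappa'})/2$. By Lemma 3 and homogeneity, every $H\in\mathcal K$ satisfies
$$\frac1m\|\mathcal A_G(H)\|_1\ge c\,\epsilon^{1+2/\beta}\|H\|_*.$$
Since $\delta/\epsilon^2\le(\kappa'+\gamma)^{-1/2}$, Lemma 7 gives in the same way
$$\langle W,H\rangle\le\frac{\sqrt{\kappa'}+\zeta}{\sqrt{\kappa'+\gamma}}\cdot\frac1m\|\mathcal A_G(H)\|_1.$$
The first factor on the right is a constant less than one, and $G\subset S^c$. Thus (6) holds on $\mathcal K$ with $D=c\,\epsilon^{1+2/\beta}$, where $c$ depends on $r$ and $\gamma$.

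**Step 3: Recovery.** Let $H=\widehat X-X_0$. Optimality and the triangle inequality give
$$\|\mathcal A(H)-z\|_1\le\|z\|_1+2\|\omega\|_1.$$
For $i\in S$, admissibility gives $|z_i-Q_H(a_i)|\ge|z_i|-\sigma_iQ_H(a_i)$. Hence
$$\|\mathcal A_{S^c}(H)\|_1-m\langle W,H\rangle\le2\|\omega\|_1.$$
Together with (6), this proves (5). Condition (6) does not involve $X_0$, $z$ or $\omega$, so the bound holds for all of them simultaneously. ∎

## 6 Counterexamples

We now prove Theorem 3. In each construction, $G$ is the set of indices for which $a_i$ lies in a prescribed set of Gaussian measure $\epsilon$, and $S=G^c$. We will have $\epsilon\to0$, $\epsilon m\to\infty$ and $1-s\le(1-c)\epsilon$ for a constant $c>0$. Then $|S|\le sm$ with probability tending to one. On the exceptional event we take $S=\emptyset$. Error terms in this section are understood in probability.

Let $z$ be admissible with support $S$, and let $X(t)=X_0+tH+O(t^2)$ be feasible for small $t>0$. Then
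$$\|\mathcal A(X(t))-b\|_1=\|z\|_1+t\big(\|\mathcal A_G(H)\|_1-m\langle W,H\rangle\big)+O(t^2).$$
It therefore suffices to find such a direction $H$ with
$$\langle W,H\rangle>\frac1m\|\mathcal A_G(H)\|_1.\tag{14}$$

### 6.1 Sparing the Darkest Measurements

Let $\mathbb F=\mathbb R$, and let $x$ be a unit eigenvector of $X_0$ with eigenvalue $\lambda>0$. Put $g_i=a_i^*x$, $P=I-xx^*$ and
$$G=\{i:|g_i|\le\tau\},\qquad\text{where }\mathbb P(|g_1|\le\tau)=\epsilon.$$
Thus $\tau=(1+o(1))\epsilon\sqrt{\pi/2}$.

*Proof of (a) with the constant 4.* Define $\epsilon$ by $m\epsilon^4=(4-\gamma/2)n$. The hypotheses imply $n\to\infty$. Conditionally on the $g_i$ and the signs,
$$y=PWx=\frac1m\sum_{i\in S}\sigma_ig_iPa_i$$
is centered Gaussian with covariance $m^{-2}\big(\sum_{i\in S}g_i^2\big)P$, and it is independent of $(Pa_i)_{i\in G}$. Put $w=y/\|y\|$ and $H=xw^*+wx^*$. The law of large numbers gives
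$$\langle W,H\rangle=2\|y\|=(2+o(1))\sqrt{n/m},$$
$$\frac1m\|\mathcal A_G(H)\|_1=\frac2m\sum_{i\in G}|g_i|\,|a_i^*w|=(1+o(1))\,\epsilon\tau\sqrt{2/\pi}=(1+o(1))\,\epsilon^2.$$
Since $\epsilon^2=\sqrt{4-\gamma/2}\,\sqrt{n/m}$, inequality (14) holds with probability tending to one. The curve
$$X(t)=X_0-\lambda xx^*+\lambda(x+tw/\lambda)(x+tw/\lambda)^*$$
has direction $H$ and is feasible for both programs. ∎

*Proof of (b).* Take $\epsilon=\max\{2(1-s),m^{-1/2}\}$ and $H=\operatorname{sgn}(x^*Wx)\,xx^*$. For small $t$, the matrix $X_0+tH$ is feasible for both programs. We have $\frac1m\|\mathcal A_G(H)\|_1=O(\epsilon^3)=o(m^{-1/2})$. On the other hand,
$$\sqrt m\,x^*Wx=\frac1{\sqrt m}\sum_i\sigma_ig_i^2\,\mathbf 1_{|g_i|>\tau}$$
converges in law to $\mathcal N(0,3)$. So (14) holds with probability tending to one. ∎

### 6.2 Sparing the Measurements of Average Brightness

*Proof of (a) with the constant $64\mu^2$.* Here $\mathbb F$ is either field. Define $\epsilon$ by $m\epsilon^4=(64\mu^2-\gamma/2)n$, and put $\delta=\sqrt{n/m}$. Since $m\ll n^3$, we have $n\epsilon^2\to\infty$.

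Let $E$ be the range of $X_0$, and put $P=I-P_E$ and $Y_i=\|P_Ea_i\|^2$. The density of $Y_i$ at its mean $r$ equals $\mu/r$. Take
$$G=\{i:|Y_i-r|\le\tau\},\qquad\text{where }\mathbb P(|Y_1-r|\le\tau)=\epsilon.$$
Thus $\tau=(1+o(1))\,\epsilon r/(2\mu)$.

Condition on the $P_Ea_i$ and the signs. The vectors $Pa_i$ remain independent standard Gaussians in $E^\perp$. The sets $S_\pm=\{i\in S:\sigma_i=\pm1\}$ have sizes $(1/2+o(1))m$, which differ by $O(\sqrt m)$. On $E^\perp$ we therefore have
$$\delta^{-1}PWP=M_+-M_-+O(n^{-1/2})I,\qquad M_\pm=\frac1{\sqrt{mn}}\sum_{i\in S_\pm}\big(Pa_ia_i^*P-I\big).$$
By (A5), the spectral distribution of this matrix converges to the semicircle law on $[-2,2]$.

Fix $\eta\in(0,1)$, and let $\Pi$ be the spectral projection of $PWP$ for the interval $[(2-\eta)\delta,\infty)$. With probability tending to one, its rank $q$ is at least $c_\eta n$. Put
$$H=\frac rq\,\Pi-P_E.$$
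Then $X_0+tH\succeq0$ for small $t>0$, and
$$\langle W,H\rangle\ge r(2-\eta)\delta-\frac1m\sum_{i\in S}\sigma_iY_i=r(2-\eta-o(1))\,\delta.$$

Conditionally, $\Pi$ is independent of $(Pa_i)_{i\in G}$. So for $i\in G$ the variable $a_i^*\Pi a_i/q$ has mean $1$ and variance at most $2/q$. Consequently,
$$\begin{aligned}\frac1m\|\mathcal A_G(H)\|_1&\le\frac1m\sum_{i\in G}|Y_i-r|+\frac rm\sum_{i\in G}\Big|\frac{a_i^*\Pi a_i}{q}-1\Big|\\&=(1+o(1))\frac{\epsilon\tau}2+O\Big(\frac{\epsilon}{\sqrt n}\Big)=(1+o(1))\frac{r\epsilon^2}{4\mu}.\end{aligned}$$
Since $\epsilon^2=\sqrt{64\mu^2-\gamma/2}\;\delta$, inequality (14) holds with probability tending to one when $\eta$ is small enough. Together with Section 6.1, this proves Theorem 3. ∎

For $r=1$, both support rules depend only on the normalized intensities $|\langle a_i,x_0\rangle|^2/\|x_0\|^2$. An optimal adversary therefore does not need to know the measurement vectors.

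## A Proofs of Auxiliary Results

### A.1 Auxiliary Facts

Besides the inequalities of Bernstein, Hoeffding, Azuma and Khintchine, we use the following results.

**(A1)** For Hermitian $H$ and $t\ge0$, $\ \nu(|Q_H|>t\|H\|_*)\le2e^{-ct}$. This follows from the triangle inequality for the sub-exponential norm [17].

**(A2)** (Davidson–Szarek [9].) For real standard Gaussian vectors and $m\ge n$, with probability at least $1-2e^{-t^2/2}$,
$$\Big\|\frac1m\sum_{i\le m}a_ia_i^*-I\Big\|\le2\tau+\tau^2,\qquad\tau=\frac{\sqrt n+t}{\sqrt m}.$$
The net argument of [17, Theorem 4.6.1] gives the same bound over $\mathbb C$, up to an absolute constant factor.

**(A3)** (Carbery–Wright [6].) A nonzero real polynomial $p$ of degree at most two in Gaussian variables satisfies $\mathbb P(|p|\le t)\le C\,t^{1/2}(\mathbb Ep^2)^{-1/4}$.

**(A4)** (Talagrand's convex concentration, see [3].) If $f$ is convex and $\ell$-Lipschitz and $\sigma$ is a Rademacher vector, then $\mathbb P(f(\sigma)>\mathbb Ef+t)\le e^{-ct^2/\ell^2}$.

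**(A5)** Let $n\to\infty$ and $N/n\to\infty$. The spectral distribution of $(Nn)^{-1/2}\sum_{i\le N}(a_ia_i^*-I)$ converges in probability to the semicircle law of variance one (Bai–Yin [2]; see [1] for complex entries). Independent Hermitian random matrices with bounded norms, limiting spectral distributions and orthogonally or unitarily invariant laws are asymptotically free (Voiculescu; see [8]). In particular, if two such matrices have semicircular limits of variance $1/2$, their difference has the semicircular limit of variance one. In Section 6.2 the norms are bounded by (A2).

### A.2 Proof of Lemma 2

**Step 1: Norm bounds.** The first part of (8) follows from (A2) with $t=\sqrt n$. For the second part, $\mathbb P(\|a_i\|^2>(1+\sqrt\epsilon)n)\le e^{-cn\epsilon}$. A union bound is possible because $m\le Kn^3$ and $n\epsilon\ge\sqrt n$. For (9), apply (A2) to each set $I$ of size $j\ge n$ with $t^2=4j\ln(em/j)$, and sum over the at most $(em/j)^j$ sets and over $j$.

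**Step 2: Approximation.** Assume (8) and (9). We construct a deterministic family $\mathcal N$ with $\ln|\mathcal N|\le Cn\epsilon^{-5/2}L$ such that each $f\in\mathcal F$ has some $\tilde f\in\mathcal N$ with
$$(\nu+\nu_m)\big(|f-\tilde f|>\theta/4\big)\le6\epsilon^2.\tag{15}$$

Let $f=Q_H/\epsilon$ and $R=R_5(H)$, so that $\operatorname{Tr}R\le L$. For large $C$,
$$(\nu+\nu_m)(Q_R>CL^2)\le2\epsilon^2.$$
For $\nu$ this follows from (A1). For $\nu_m$ it follows from (9), applied to sets of size $\lceil\epsilon^2m\rceil\ge n$.

Put $q=\lceil\epsilon^{-5/2}\rceil$ and $\widetilde R=\frac1q\sum_{l\le q}y_ly_l^*$, where the $y_l$ are independent copies of $R^{1/2}g$ with $g\sim\nu$. For fixed $a$, the variable $Q_{\widetilde R}(a)$ is $Q_R(a)$ times an average of $q$ independent squared moduli of standard Gaussians. By Bernstein's inequality,
$$|Q_{\widetilde R}(a)-Q_R(a)|\le\epsilon^{6/5}Q_R(a)$$
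with probability at least $1-2\exp(-c\epsilon^{-1/10})$. By Fubini's theorem and Markov's inequality, some realization of $\widetilde R$ has $\operatorname{Tr}\widetilde R\le2L$ and satisfies this bound outside a set of $(\nu+\nu_m)$-measure $\epsilon^2$.

The matrix $H^{[5]}+\widetilde R$ has rank at most $2q$ and nuclear norm at most $\epsilon^{-3}$. Every such matrix equals $BB^*-B'B'^*$, where $B,B'\in\mathbb F^{n\times2q}$ have Frobenius norm at most $\epsilon^{-3/2}$. Taking $\epsilon^6$-nets for $B$ and $B'$, we obtain an $\epsilon^4$-net in the nuclear norm with at most $e^{CnqL}$ elements. If $\|\Delta\|_*\le\epsilon^4$, then (8) and Markov's inequality give
$$(\nu+\nu_m)(|Q_\Delta|>\epsilon^2)\le3\epsilon^2.$$
Outside the three exceptional sets, the total error in $f$ is at most $C\epsilon^{1/5}L^2+\epsilon\le\theta/4$. This proves (15) for quadratic forms. For the functions $|a^*h|/\epsilon$, use an $\epsilon^4$-net of the vectors $h$ and the same application of Markov's inequality.

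**Step 3: Union bound.** For a fixed measurable set $T\subset\mathbb F^n$, Bernstein's inequality gives
$$\mathbb P\big(\nu_m(T)>(1+\theta)\nu(T)+\theta\epsilon/2\big)\le e^{-c\theta^2\epsilon m}\le\exp(-cn\epsilon^{-2.9}).$$
Apply this to the sets $T=\{F(\tilde f)\le u'\}$ with $\tilde f\in\mathcal N^d$, $u'\in(\theta/4)\mathbb Z$ and $|u'|\le2/\epsilon$. There are at most $\exp(Cn\epsilon^{-2.55}L)$ of them. So all satisfy the bound with probability at least $1-e^{-n}$.

Given $f\in\mathcal F^d$ and $|u|\le1/\epsilon$, choose $\tilde f$ by (15), and choose a grid point $u'\in[u+\theta/4,\,u+\theta/2]$. Since $F$ is 1-Lipschitz,
$$\begin{aligned}\nu_m(F(f)\le u)&\le\nu_m(F(\tilde f)\le u')+6d\epsilon^2\\&\le(1+\theta)\,\nu(F(f)\le u+\theta)+\theta\epsilon/2+18d\epsilon^2.\end{aligned}$$
Finally, $18d\epsilon^2\le\theta\epsilon/2$ and $\nu_G\le\nu_m/\epsilon$, which gives (10). ∎

## References

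[1] Z. D. Bai. Methodologies in spectral analysis of large dimensional random matrices, a review. *Statist. Sinica* 9 (1999).

[2] Z. D. Bai and Y. Q. Yin. Convergence to the semicircle law. *Ann. Probab.* 16 (1988).

[3] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[4] E. J. Candès and X. Li. Solving quadratic equations via PhaseLift when there are about as many equations as unknowns. *Found. Comput. Math.* 14 (2014).

[5] E. J. Candès, T. Strohmer and V. Voroninski. PhaseLift: exact and stable signal recovery from magnitude measurements via convex programming. *Comm. Pure Appl. Math.* 66 (2013).

[6] A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.* 8 (2001).

[7] M.-C. Chang. A polynomial bound in Freiman's theorem. *Duke Math. J.* 113 (2002).

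[8] B. Collins and P. Śniady. Integration with respect to the Haar measure on unitary, orthogonal and symplectic group. *Comm. Math. Phys.* 264 (2006).

[9] K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I, 2001.

[10] T. d'Orsi, G. Novikov and D. Steurer. Consistent regression when oblivious outliers overwhelm. arXiv:2009.14774.

[11] P. Hand. PhaseLift is robust to a constant fraction of arbitrary errors. *Appl. Comput. Harmon. Anal.* 42 (2017).

[12] G. Huang, S. Li and H. Xu. Robust outlier bound condition to phase retrieval with adversarial sparse outliers. arXiv:2311.13219.

[13] G. Huang, S. Li and H. Xu. Adversarial phase retrieval via nonlinear least absolute deviation. arXiv:2312.06190.

[14] Y. Li, Y. Sun and Y. Chi. Low-rank positive semidefinite matrix recovery from corrupted rank-one measurements. *IEEE Trans. Signal Process.* 65 (2017).

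[15] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1980–1981.

[16] M. Sun and Z. Xu. Optimal condition numbers in low-rank positive semidefinite matrix sensing. arXiv:2608.22418.

[17] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[18] V. Voroninski and Z. Xu. A strong restricted isometry property, with an application to phaseless compressed sensing. *Appl. Comput. Harmon. Anal.* 40 (2016).

[19] J. Wright and Y. Ma. Dense error correction via $\ell^1$-minimization. *IEEE Trans. Inform. Theory* 56 (2010).
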